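# Self-Confirming Runaway in Least-Squares Adaptive Teleoperation: An Exact Threshold for Constant-Inertia Robots with up to Three Joints

Claude

*Autonomous unpublished manuscript*

## Abstract

In adaptive teleoperation, each robot learns a model from its own motion but applies it to its partner's velocity. This paper shows that the two robots can then diverge exponentially while both prediction errors tend to zero. The controllers studied are the composite law of Li, Yin, Zhang, Dong and Johansson and the least-squares certainty-equivalence law contained in it. For constant inertias, constant gravity terms and constant delays, one scalar inequality between the master and slave impedances guarantees global synchronization under bounded finite-energy forces, without excitation or projection. This holds for up to three joints under the composite law, and for any number under certainty equivalence. The inequality is also necessary for gravity-free robots with fully unknown inertia matrices, when the information matrix starts at its lower bound. Deleting one term of the composite law gives global synchronization for general nonlinear manipulators with constant delays. A free-motion example with slowly varying delays disproves the published boundedness claim.

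## 1. Introduction

A bilateral teleoperator couples two robots through a delayed channel. In a standard adaptive design [1], each robot multiplies its estimated inertia by the difference between its own velocity and the received one. Its torque measurements, however, test that estimate only along its own acceleration. A model can therefore fit all local data and still be wrong in a direction that the controller uses.

Adaptive robot controllers guard against wrong models in several ways. Indirect schemes require the estimated inertia to remain invertible or positive definite [2,3], which is usually enforced by projection. Other indirect schemes rely on excitation [4]. Composite schemes keep the tracking-error update and add a correction that opposes the true parameter error [5–7].

Li et al. [8] proposed a composite teleoperation law and claimed boundedness, synchronization and parameter convergence without excitation. Their proof treats the correction as a positive definite matrix times the parameter error. With the prescribed initialization, this holds only if the initial estimate is exact. The law actually attracts the estimate to an unprojected least-squares estimate. This raises a question: *can master and slave drive each other away along a motion that confirms both wrong models, and for which pairs of robots?*

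Wrong models that agree with closed-loop data are familiar in adaptive control [9] and in game theory [10], from which the term "self-confirming" is borrowed. I know of no earlier criterion for this phenomenon in teleoperators.

The contributions are as follows. First, for nonlinear manipulators with constant delays, divergence is shown to be the only obstacle to synchronization, and it disappears when the state-dependent gain of [8] is removed. Second, for the constant-inertia classes described in the abstract, a necessary and sufficient condition replaces the positivity and excitation hypotheses of earlier indirect designs. Third, an unbounded solution is constructed under all hypotheses of the main theorem of [8].

Section 2 describes the system, and Section 3 analyzes the adaptive law. Section 4 contains the main theorems. Section 5 draws consequences for tuning, Section 6 gives examples, and Section 7 concludes.

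**Notations.** The index $i\in\{m,s\}$ denotes the master or the slave, and $j$ denotes the other robot. It is dropped when one robot is discussed. The Euclidean norm is $|\cdot|$, and $^*$ is the conjugate transpose. The letter $c$ denotes positive constants that may change between occurrences.

## 2. Problem Formulation and Preliminaries

The robots obey
$$M_i(q_i)\ddot q_i+C_i(q_i,\dot q_i)\dot q_i+G_i(q_i)=\tau_i+F_i,\qquad q_i\in\mathbb R^n. \tag{1}$$
Each has an unknown parameter $\theta\in\mathbb R^p$ and the following properties.

- **P1.** $M=M_\theta$ and $G=G_\theta$, where $M_\pi(q)=M_\pi(q)^T$ and $G_\pi(q)$ are smooth in $q$ and linear in $\pi\in\mathbb R^p$. For each $\pi$, the functions $M_\pi$, $\partial M_\pi/\partial q$ and $G_\pi$ are bounded.
- **P2.** $M_\theta$ is uniformly positive definite.
- **P3.** $C=C_\theta$, where $C_\pi$ is formed from the Christoffel symbols of $M_\pi$. Hence $\dot M_\pi-2C_\pi$ is skew symmetric.

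The following assumption holds everywhere except in Section 6.2.

**Assumption 1.** The delays $T_m,T_s\ge0$ are constant, the initial histories are $C^1$, and the forces $F_i\in\mathcal L_2\cap\mathcal L_\infty$ are measured.

For scalars $\lambda_i>0$, put
$$e_i=q_i-q_j(t-T_j),\qquad e_{vi}=\dot q_i-\dot q_j(t-T_j),\qquad \eta_i=\dot q_i+\lambda_ie_i .$$
The regressors and the torque of [8] are
$$Y_o\pi=M_\pi\ddot q+C_\pi\dot q+G_\pi,\qquad Y\pi=\lambda M_\pi e_v+\lambda C_\pi e-G_\pi,$$
$$\tau=-Y\hat\theta-K\eta,\qquad K=K^T>0. \tag{2}$$
Under Assumption 1, $e_v=\dot e$, so $M_\pi\dot\eta+C_\pi\eta=(Y_o+Y)\pi$. Together with (1) and (2), this gives, for every $\pi$,
$$M_\pi\dot\eta+C_\pi\eta+K\eta=F-Y_o(\theta-\pi)+Y(\pi-\hat\theta). \tag{3}$$

**Definition 2.** A solution *synchronizes* if it exists for all $t\ge0$, both estimates are bounded, and $\dot q_i\to0$ and $e_i\to0$ for both robots. In particular, $q_m-q_s\to0$.

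The next lemma is the usual frequency-domain step for such controllers; compare [1].

**Lemma 3.** $(e_m,e_s)$ is the sum of an exponentially decaying function and the convolution of $(\eta_m,\eta_s)$ with an exponentially decaying causal kernel.

*Proof.* Each coordinate of the system $\dot q_i=-\lambda_ie_i+\eta_i$ has the characteristic function
$$(\sigma+\lambda_m)(\sigma+\lambda_s)-\lambda_m\lambda_se^{-\sigma(T_m+T_s)}.$$
Its only zero with $\operatorname{Re}\sigma\ge0$ is the simple zero $\sigma=0$, whose eigenfunction is a common constant position. Free solutions and the columns of the fundamental solution therefore converge exponentially to common constants [11, Ch. 7]. These constants cancel in $e_i$. ∎

## 3. Structure of the Adaptive Law

With $\tilde\theta=\theta-\hat\theta$ and $w=Y^T\eta$, the law of [8] is
$$\begin{aligned}
\dot{\hat\theta}&=\Gamma\big(w+(\xi+\delta)z\big), & \xi&=\alpha|w|/\kappa,\\
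\dot z&=-\mu z+Y_o^TY_o\tilde\theta-P\dot{\hat\theta}, & z(0)&=0,\\
\dot P&=-\mu P+Y_o^TY_o, & \mu&=\mu_0(1-\kappa\|P^{-1}\|).
\end{aligned} \tag{4}$$
Here $\Gamma=\Gamma^T>0$, the scalars $\alpha,\delta,\kappa,\mu_0$ are positive, and $P(0)\ge\kappa I$. The prediction error $Y_o\tilde\theta=\tau+F-Y_o\hat\theta$ is measured.

Define
$$\vartheta=\hat\theta+P^{-1}z,\qquad \varepsilon=\theta-\vartheta,\qquad x=\hat\theta-\vartheta .$$
By (4), $\frac{d}{dt}(P\vartheta)=-\mu P\vartheta+Y_o^TY_o\theta$. Hence
$$\dot\vartheta=P^{-1}Y_o^TY_o\varepsilon,\qquad \vartheta(0)=\hat\theta(0), \tag{5}$$
$$\dot x=\Gamma\big(w-(\xi+\delta)Px\big)-\dot\vartheta,\qquad x(0)=0. \tag{6}$$
Equation (5) is the bounded-gain-forgetting least-squares estimator of [5].

Two limiting laws are also considered. The value $\alpha=0$ deletes $\xi$. The value $\alpha=\infty$ denotes the *certainty-equivalence law* $\hat\theta=\vartheta$, for which $x\equiv0$. The two robots may use different values of $\alpha$.

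**Remark 4.** The analysis in [8] uses $z=P\tilde\theta$. The correct identity is $z=P(\tilde\theta-\varepsilon)$. Removing $\varepsilon$ would require the initialization $z(0)=P(0)\tilde\theta(0)$, which depends on the unknown parameter.

Let $Q=\exp(\int_0^t\mu)\,P$ and $E=\frac12x^T\Gamma^{-1}x$.

**Lemma 5.** On the interval of existence of any solution:

1. $\kappa I\le P\le Q$, the function $\varepsilon^TQ\varepsilon$ is bounded, $\dot\vartheta\in\mathcal L_1$, and $Y_o\varepsilon\in\mathcal L_2$.
2. If $\alpha>0$, then $x$ is bounded.

For a global solution, define the subspace $N=\{\pi:\sup_t\pi^TQ(t)\pi<\infty\}$. Then:

3. $\varepsilon$ has a limit $\varepsilon_\infty\in N$, and $Y_o\pi\in\mathcal L_2$ for every $\pi\in N$.
4. If $\alpha>0$ and $N\ne\{0\}$, then $\operatorname{dist}(\tilde\theta,N)\to0$.

*Proof.* If $\lambda_{\min}(P)\le\kappa$, then $\mu\le0$ and $\dot P\ge0$. Thus $P\ge\kappa I$ and $\mu\ge0$ at all times.

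The matrix $Q$ is nondecreasing, because $\dot Q=\exp(\int_0^t\mu)Y_o^TY_o$. By (5), $Q\varepsilon$ is constant. Since $Q^{-1}$ is positive and nonincreasing, it has bounded variation, and so does $\varepsilon$. Moreover,
$$\tfrac{d}{dt}(\varepsilon^TQ\varepsilon)=-\varepsilon^T\dot Q\varepsilon\le-|Y_o\varepsilon|^2.$$
This proves Claim 1.

For $0<\alpha<\infty$, (6) gives $\dot E\le|w||x|(1-\alpha|x|)+c|x||\dot\vartheta|$. Whenever $|x|\ge1/\alpha$, the function $\sqrt E$ thus grows at rate at most $c|\dot\vartheta|$. Claim 2 follows.

Monotonicity of $Q$ gives the following fact.

(F) If $t_l\to\infty$ and $\pi_l^TQ(t_l)\pi_l$ is bounded, then $\operatorname{dist}(\pi_l,N)\to0$.

Indeed, $\pi_l$ is bounded, and each of its cluster points obeys the same bound at every fixed time. Applying (F) to $\varepsilon$, and integrating $\pi^T\dot Q\pi$, proves Claim 3.

For Claim 4, it remains to show that $\operatorname{dist}(x,N)\to0$ when $\alpha<\infty$. Since $N\neq\{0\}$ and $Q\ge\kappa\exp(\int_0^t\mu)I$, the integral of $\mu$ is finite, so $Q\le cP$. Introduce the time $\ell=\int_0^t(\xi+\delta)$, which tends to infinity. Then
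$$x'=\Gamma(b-Px)-\vartheta',\qquad |b|\le\kappa/\alpha .$$
Use the inner product defined by $\Gamma^{-1}$, with norm $\|\cdot\|$, and let $x_N$ be the projection of $x$ onto $N$.

Fix $h\in(0,1]$ and consider the windows $[\ell-h,\ell]$ as $\ell\to\infty$. Since
$$E'\le c-x^TPx+c|\vartheta'|,$$
the integral of $x^TPx$ over a window is at most $c$. Also, $\|x\|^2$ increases by at most $ch+o(1)$ on any subinterval of the window.

For fixed $\pi\in N$, we have $|\pi^TPx|\le c(x^TPx)^{1/2}$. Hence $x_N$ varies by at most $c\sqrt h+o(1)$ on the window.

At some point of the window, $x^TPx\le c/h$. There $\|x\|^2-\|x_N\|^2=o(1)$ by (F). At the right endpoint, therefore, $\|x\|^2-\|x_N\|^2\le c\sqrt h+o(1)$. Since $h$ is arbitrary, Claim 4 follows. ∎

## 4. Stability Analysis

The first result concerns general manipulators. As in indirect adaptive control [3], its proof treats the estimated model as the plant. Here that model need not be positive definite.

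**Theorem 6.** Consider (1), (2) and (4) under P1–P3 and Assumption 1, with $\alpha_m,\alpha_s\in[0,\infty]$.

1. Both estimates are bounded. If $\alpha_i=0$, then $\eta_i$ is bounded.
2. Every solution with bounded $\eta_m$ and $\eta_s$ synchronizes.

In particular, every solution synchronizes if $\alpha_m=\alpha_s=0$.

*Proof.* For $\alpha>0$, the estimate is bounded by Lemma 5. For $\alpha=0$, let $V=\frac12\eta^TM\eta+\frac12\tilde\theta^T\Gamma^{-1}\tilde\theta$. Equation (3) with $\pi=\theta$ gives
$$\begin{aligned}
\dot V&=-\eta^TK\eta+\eta^TF-\delta\tilde\theta^TP(\tilde\theta-\varepsilon)\\
&\le-\eta^TK\eta+\eta^TF-\tfrac{\delta\kappa}{2}|\tilde\theta|^2+\tfrac\delta2\varepsilon^TP\varepsilon .
\end{aligned}$$
Since $F$ and $\varepsilon^TP\varepsilon$ are bounded, so is $V$. This proves Claim 1.

Suppose both $\eta_i$ are bounded. By Lemma 3 and (3), the signals $e,\dot q,\dot\eta,\ddot q$ are bounded, and the solution is global. For every $\alpha$,
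$$\dot E\le\eta^TYx+c|\dot\vartheta|. \tag{7}$$
Apply (3) with $\pi=\vartheta(t)$ to obtain
$$\tfrac{d}{dt}\big(\tfrac12\eta^TM_\vartheta\eta+E\big)\le-\eta^TK\eta+\eta^T(F-Y_o\varepsilon)+c|\dot\vartheta| .$$
The differentiated function is bounded, so Lemma 5 gives $\eta\in\mathcal L_2$. Barbalat's lemma gives $\eta\to0$, and Lemma 3 completes the proof. ∎

From now on, $M_\pi$ and $G_\pi$ do not depend on $q$, as for Cartesian robots. Define the impedances
$$Z_i(\sigma)=\sigma M_i+K_i .$$
For $\sigma\ge0$, let $\chi(\sigma)$ be the ratio of the largest to the smallest eigenvalue of $Z_m(\sigma)^{-1}Z_s(\sigma)$. The threshold condition is
$$D(\sigma):=\frac{\big(1+\sqrt{\chi(\sigma)}\big)^2}{4\sqrt{\chi(\sigma)}}
<\Big(1+\frac{\sigma}{\lambda_m}\Big)\Big(1+\frac{\sigma}{\lambda_s}\Big)e^{\sigma(T_m+T_s)}
\quad\text{for all }\sigma>0. \tag{8}$$

**Theorem 7.** In the setting of Theorem 6, let $M_\pi$ and $G_\pi$ be independent of $q$ for both robots.

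1. Suppose that (8) holds, and that either $n\le3$ or at least one robot uses certainty equivalence. Then every solution synchronizes, for all initial estimates and all tunings of (4).
2. Suppose that (8) fails, that $G_\pi\equiv0$, and that the parameters are the $n(n+1)/2$ entries of each inertia matrix.
   - (a) If $\alpha_m=\alpha_s=\infty$, then for suitable initial estimates there are free motions $q_i=e^{\sigma t}u_i$, with $\sigma>0$ and arbitrarily small $u_i\ne0$, along which both prediction errors vanish identically.
   - (b) Let $\alpha_m,\alpha_s\in(0,\infty]$ and $P_i(0)=\kappa_iI$, with the remaining tuning arbitrary. Then suitable initial estimates and exponentially decaying forces make $q_m-q_s$ diverge exponentially from synchronized rest, while both prediction errors decay exponentially.

*Proof.* We first establish that, for real $\sigma>0$,
$$\max_{u,v\in\mathbb R^n\setminus\{0\}}\frac{(u^TZ_mv)(u^TZ_sv)}{(u^TZ_mu)(v^TZ_sv)}=D(\sigma). \tag{9}$$
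By a congruence, assume $Z_m=I$ and $Z_s=Z$. The maximum of $(u^Tv)(u^TZv)$ over unit vectors $u$ is $\frac12(v^TZv+|v||Zv|)$. The sharp Kantorovich inequality [12, Sec. 7.4], in its angle form, states that
$$\max_{v\ne0}\frac{|v||Zv|}{v^TZv}=\frac{1+\chi}{2\sqrt\chi}.$$
These two facts give (9).

The estimates are bounded, so all solutions are global. With $X=(q_m,q_s,\dot q_m,\dot q_s)$,
$$|\ddot q_i(t)|\le c\big(1+|X(t)|+|X(t-T_j)|\big). \tag{10}$$
Steps 1–3 below use none of the additional hypotheses of Claim 1.

*Step 1: subexponential solutions synchronize.* Let $\vartheta_\infty=\theta-\varepsilon_\infty$ and $A=M_{\vartheta_\infty}$. By (3),
$$A\dot\eta+K\eta=F-Y_o\varepsilon_\infty-Yx-Y(\vartheta-\vartheta_\infty). \tag{11}$$
Put $W=\frac12\eta^TA\eta+E$. We have $Y_o\varepsilon_\infty\in\mathcal L_2$ and $\|Y\|\le c(1+|\dot e|)$. Thus (7), (11) and Young's inequality give
$$\dot W\le-k|\eta|^2+\omega(t)|\dot e|^2+g(t)+c, \tag{12}$$
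where $k>0$, $\omega\to0$ and $g\in\mathcal L_1$.

Suppose $X=O(e^{\gamma t})$ for every $\gamma>0$. Fix a small $\gamma$. For $t_0\ge0$, put $\phi(t)=e^{-2\gamma|t-t_0|}$ and
$$I_1=\sum_i\int_0^\infty\phi|\eta_i|^2,\qquad I_2=\sum_i\int_0^\infty\phi|\dot e_i|^2 .$$
Both integrals are finite. Lemma 3 and Young's convolution inequality give $I_2\le c(1+I_1)$.

Multiply (12) by $\phi$ and integrate by parts, using $|\dot\phi|\le2\gamma\phi$ and $|W|\le c(1+|\eta|^2)$. Since $\gamma$ is small and $\omega\to0$, we obtain $I_1\le c_\beta+\beta I_2$ for every $\beta>0$.

The constants do not depend on $t_0$, so $I_1$ and $I_2$ are bounded uniformly in $t_0$. Since $|\dot\eta|\le c(1+|\eta|+|\dot e|)$, both $\eta_i$ are bounded. Theorem 6 now gives synchronization.

*Step 2: the limit of a divergent solution.* Suppose a solution does not synchronize. By Step 1, $e^{-\gamma t}|X(t)|$ is unbounded for some $\gamma>0$. Choose times $t_l\to\infty$ at which this function equals its running maximum.

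The functions $X(t_l+t)/|X(t_l)|$, $t\le0$, are bounded by $e^{\gamma t}$. By (10), they are locally uniformly Lipschitz. A subsequence therefore converges locally uniformly to a nonzero motion $\bar q$ on $(-\infty,0]$, with $(\bar q,\dot{\bar q})=O(e^{\gamma t})$. Let $\bar\eta_i$ be the corresponding variables.

Integrate (12) over $[t_l+t',t_l+t]$ and divide by $|X(t_l)|^2$. Letting $l\to\infty$ and then $t'\to-\infty$ gives
$$\tfrac12\bar\eta_i(t)^TA_i\bar\eta_i(t)\le-k\int_{-\infty}^t|\bar\eta_i|^2 . \tag{13}$$

Define
$$V_i=\{v\in\mathbb R^n: M_\pi v=0\text{ for all }\pi\in N_i\}.$$
Since $\varepsilon_\infty\in N_i$, we have $A_iv=M_iv$ for $v\in V_i$. We claim that
$$\bar q_i(t)\in V_i,\qquad M_i\dot{\bar\eta}_i+K_i\bar\eta_i\perp V_i . \tag{14}$$

For $\pi\in N_i$, Lemma 5 gives $M_\pi\ddot q_i+G_\pi\in\mathcal L_2$. Hence $M_\pi q_i$ grows at most polynomially and vanishes in the rescaled limit. This proves the first assertion.

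If $\alpha_i=0$, then $\bar\eta_i=0$ by Theorem 6. If $N_i=\{0\}$, then $A_i=M_i$, and $\bar\eta_i=0$ by (13). In the remaining case, Lemma 5 gives $M_{\tilde\theta}v\to0$ for $v\in V_i$, and we pass to the limit in
$$v^T(M\dot\eta+K\eta)=v^T(F-G_{\tilde\theta})+\lambda(M_{\tilde\theta}v)^T\dot e .$$
This proves (14).

Next, *neither $\bar\eta_i$ vanishes identically*. Suppose that $\bar\eta_s\equiv0$. Then
$$\bar q_s(t)=\lambda_s\int_{-\infty}^te^{-\lambda_s(t-r)}\bar q_m(r-T_m)\,dr\in V_m .$$
Thus $\bar\eta_m\in V_m$, where $A_m$ is positive definite, and (13) forces $\bar\eta_m\equiv0$. The same integral formula then holds for both robots. It gives
$$\sup_t e^{-\gamma t}|\bar q_i|\le\frac{\lambda_i}{\lambda_i+\gamma}\sup_t e^{-\gamma t}|\bar q_j|,$$
so $\bar q=0$, a contradiction. The case $\bar\eta_m\equiv0$ is symmetric.

*Step 3: modes.* Relations (14) form an autonomous linear retarded system on $V_m\times V_s$. A solution of such a system that is $O(e^{\gamma t})$ as $t\to-\infty$ lies in its finite-dimensional unstable subspace [11, Ch. 7]. Hence $\bar q$ is a finite sum of terms $p(t)e^{\sigma t}$, with $p$ polynomial and $\operatorname{Re}\sigma>0$.

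Let $(u_m,u_s)\neq0$ be the leading coefficient of one such polynomial. By (14), $u_i$ lies in the complexification of $V_i$, and
$$L_i\,u_i^*Z_i(\sigma)u_i=u_i^*Z_i(\sigma)u_j,\qquad L_i=(1+\sigma/\lambda_i)e^{\sigma T_j}. \tag{15}$$
Both $u_i$ are nonzero, because $\operatorname{Re}u^*Z_i(\sigma)u>0$ for $u\ne0$.

If $\sigma$ is real, so are the $u_i$. The product of the two equations (15) then contradicts (8) and (9). To prove Claim 1, it remains to find a real exponent.

*Step 4: a real exponent.* Suppose first that $\alpha_i=\infty$. The limit of (11) is $A_i\dot{\bar\eta}_i+K_i\bar\eta_i=0$. A leading coefficient $\zeta\ne0$ of $\bar\eta_i$ then satisfies $\sigma\zeta^*A_i\zeta=-\zeta^*K_i\zeta$, so its exponent is real.

Suppose instead that $n\le3$. Each $\bar\eta_i$ is analytic and not identically zero, so the right side of (13) is negative for every $t$. Hence $\bar\eta_i(t)\notin V_i$. Since $\bar q_i$ and $\dot{\bar q}_i$ lie in $V_i$, this means that $\bar q_j(t-T_j)\notin V_i$.

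Put $V_0=V_m\cap V_s$. For all sufficiently negative $t$, both $\bar q_i(t)$ have nonzero images in $V_i/V_0$. The dimensions of these two quotients sum to at most $n\le3$, so one of them equals one. Some real linear functional of $\bar q$ therefore has constant sign near $-\infty$.

If no exponent were real, the dominant part of this functional would be $t^de^{\beta t}$ times a nonzero trigonometric sum of mean zero. It would then change sign arbitrarily far to the left. Hence a real exponent exists, and Claim 1 is proved.

*Step 5: construction of the runaway.* Suppose (8) fails at $\sigma>0$. Then $D(\sigma)\ge L_mL_s>1$, so $n\ge2$. The quotient in (9) equals $1$ for parallel vectors. By continuity, it equals $L_mL_s$ for some nonparallel pair $u_m,u_s$. After rescaling $u_s$, both equations (15) hold. Put
$$d_i=u_i-e^{-\sigma T_j}u_j,\qquad \zeta_i=\sigma u_i+\lambda_id_i,\qquad f_i=\frac{Z_i(\sigma)\zeta_i}{\lambda_i\sigma}.$$
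Equation (15) says that $f_i\perp u_i$. For each robot, choose $b$ with $b^Tu=0$ and $b^Td=1$, and set
$$S=fb^T+bf^T-(f^Td)\,bb^T .$$
Then $S$ is symmetric, $Su=0$ and $Sd=f$. Along $q_i=e^{\sigma t}u_i$ we therefore have
$$M\dot\eta+K\eta=\lambda S\dot e,\qquad S\ddot q=0. \tag{16}$$

Identify parameters with symmetric matrices. Under certainty equivalence, $\hat\theta\equiv M-S$ solves (5), and (16) is the closed loop with $F=0$. Any multiple of this motion works as well. This proves Claim 2(a).

For Claim 2(b), prescribe $q_i=a(t)u_i$, where $a$ is smooth, $a=0$ for $t\le0$, and $a=e^{\sigma t}$ for $t\ge1$. Solve the adaptive law along this motion, and define $F_i$ by (1). We show that these forces decay for a suitable initial estimate.

Define $H\ge0$ by $\pi^TH\pi=|M_\pi u|^2$, and let $\Pi$ be the orthogonal projector onto $\ker H\ne\{0\}$. Since $P(0)=\kappa I$,
$$\mu\equiv0,\qquad P=\kappa I+\Big(\int_0^t\ddot a^2\Big)H,\qquad \kappa P^{-1}=\Pi+O(e^{-2\sigma t}).$$
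Consequently, $\varepsilon=\Pi\varepsilon(0)+O(e^{-2\sigma t})$.

For large $t$ we have $w=e^{2\sigma t}w_0$, where $w_0^T\pi=\lambda\sigma\zeta^TM_\pi d$. The vector $w_0$ is nonzero, because $\zeta$ and $d$ are. For finite $\alpha$, put
$$x^\sharp=\frac{P^{-1}w}{\xi+\delta}=x_\infty+O(e^{-2\sigma t}),\qquad x_\infty=\frac{\Pi w_0}{\alpha|w_0|}.$$
By (6),
$$\tfrac{d}{dt}(x-x^\sharp)=-(\xi+\delta)\Gamma P(x-x^\sharp)-\dot x^\sharp-\dot\vartheta .$$
For large $t$, the last two terms are bounded and $\xi\ge ce^{2\sigma t}$. Comparison in the $\Gamma^{-1}$ norm gives $x-x^\sharp=O(e^{-2\sigma t})$. For $\alpha=\infty$, put $x_\infty=0$.

Both $S$ and $x_\infty$ lie in $\ker H$, and neither depends on the initial estimate. Choose that estimate so that
$$\Pi\varepsilon(0)=S+x_\infty . \tag{17}$$
Then $\tilde\theta=\varepsilon-x=S+O(e^{-2\sigma t})$. By (3) and (16), for large $t$,
$$F=\lambda(S-M_{\tilde\theta})\dot e=O(e^{-\sigma t}),\qquad Y_o\tilde\theta=O(e^{-\sigma t}).$$
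Finally, $q_m-q_s=e^{\sigma t}(u_m-u_s)$ for $t\ge1$. ∎

**Remark 8.** Relations (14) describe a teleoperator with exact models whose robots slide on frictionless guides $V_m$ and $V_s$. In the adaptive system there are no guides. The model errors supply the constraint forces, and the constrained motion prevents those errors from being detected.

The runaways constructed above are special solutions, and no claim is made that they attract an open set. By continuous dependence, however, nearby data produce arbitrarily large excursions.

## 5. Consequences for Tuning

If $K_m$ and $K_s$ are not proportional, then $D(0)>1$. Condition (8) then fails for small $\sigma$, whatever the inertias, the delays and the size of the gains.

If they are proportional, then $D(\sigma)=1+O(\sigma)$ near zero. Since $D$ is bounded, the number
$$T^\star=\sup_{\sigma>0}\frac1\sigma\ln\frac{D(\sigma)}{(1+\sigma/\lambda_m)(1+\sigma/\lambda_s)}$$
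is finite. Condition (8) holds when $T_m+T_s>T^\star$ and fails when $T_m+T_s<T^\star$. Within the scope of Theorem 7, a sufficiently *long* delay therefore prevents runaway.

The following sufficient conditions need no restriction on $n$.

**Proposition 9.** In the setting of Theorem 7, with any $n$ and any $\alpha_m,\alpha_s\in[0,\infty]$, every solution synchronizes if one of the following holds:

1. $\alpha_i=0$ for at least one robot;
2. $K_i=k_iI$ with $k_i\ge\lambda_i\lambda_{\max}(M_i)$ for both robots;
3. $(M_s,K_s)$ is a positive multiple of $(M_m,K_m)$.

*Proof.* Suppose a solution does not synchronize, and apply Steps 1–3.

In Case 1, one $\bar\eta_i$ vanishes, which Step 2 excludes.

In Case 2, $\|Z_i(\sigma)\|\le k_i|L_i|$ and $|u_i^*Z_iu_i|>k_i|u_i|^2$. Hence (15) gives $|u_i|<|u_j|$ for both $i$, which is impossible.

Case 3 uses a sector argument of the kind found in [13]. In (15) we may take $Z_m=Z_s=Z$. Multiply $u_s$ by a complex number so that both factors $L_i$ become the same number $L$. Then $|L|^2=|L_mL_s|>1$, and
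$$(u_m\pm u_s)^*Z(u_m\pm u_s)=(1\pm L)\,(u_m^*Zu_m+u_s^*Zu_s).$$
The last factor is nonzero. Both left sides lie in the cone spanned by $1$ and $\sigma$, whose angle is less than $\pi/2$. Therefore $0\le\operatorname{Re}[(1+L)(1-\bar L)]=1-|L|^2$, a contradiction. ∎

## 6. Examples

Take $n=2$, $G_i=0$, $\lambda_i=1$, $K_i=I$, and
$$M_m=\begin{bmatrix}1&6\\6&50\end{bmatrix},\qquad A=\begin{bmatrix}1&6\\6&17\end{bmatrix}.$$
The parameter vector is $(M_{11},M_{12},M_{22})$. The slave, its tuning and its estimate are obtained from those of the master by exchanging the two joints.

### 6.1. Constant delays

Let $T_m=T_s=\ln\frac32$. Equations (15) hold with $\sigma=1$, $u_m=(1,0)^T$ and $u_s=(0,1)^T$, and the master has $S=\operatorname{diag}(0,33)$. Under certainty equivalence,
$$q_m=(e^t,0)^T,\qquad q_s=(0,e^t)^T,\qquad \hat\theta_m\equiv A$$
is a free motion with zero prediction errors.

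Condition (17) prescribes only the $(2,2)$ entry of the master's initial estimate, and $|x_\infty|\le1/\alpha$. For $\alpha\ge1$, the runaway of Claim 2(b) therefore also occurs from the *positive definite* initial estimate $\operatorname{diag}(1,\,17-x_{\infty,3})$.

### 6.2. Comparison with the stability theorem of [8]

Theorem 4 of [8] asserts boundedness in free motion when $0\le T_i(t)\le h$, $|\dot T_i|\le\bar d<1$, and a linear matrix inequality is feasible. For the present data, with its free matrices set to $I$, a Schur complement reduces that inequality to
$$2h+\frac{\lambda_{\max}(M_m)^2\,\bar d^{\,2}}{1-\bar d}<1. \tag{18}$$

**Proposition 10.** Let $\Gamma=P(0)=I$ and $\kappa=1$. For all sufficiently large finite $\alpha$ and $\delta$, there are $C^1$ delays satisfying (18) for which (1), (2) and (4), with $F_i=0$ and $\hat\theta_m(0)=A$, have an exponentially divergent solution.

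*Proof.* We seek $q_m=(a,0)^T$, $q_s=(0,a)^T$ and $T_m=T_s=T(t)$. The history is $a=Re^t$ for $t\le0$, where $0<R\le\alpha^{-1/2}$. By symmetry, only the master's equations need to be solved.

Along such a motion,
$$\vartheta\equiv A,\qquad \mu\equiv0,\qquad P=I+\Big(\int_0^t\ddot a^2\Big)\operatorname{diag}(1,1,0),$$
and (6) gives $|x|\le1/\alpha$. Put $r=a(t-T)$, $\nu=\dot a(t-T)$ and $f=M_x(\dot a,-\nu)^T$. The two equations of motion are equivalent to
$$\ddot a+2\dot a+a-6\nu=-f_1,\qquad 19\nu-r-6(\dot a+a)=6f_1-f_2 . \tag{19}$$
The second equation will determine $T$, and the first will determine $a$.

Let $\rho=\dot a/a$. We continue the solution while
$$|\rho-1|\le c_1/\alpha,\qquad |\dot\rho|\le c_2/\alpha,\qquad |\dot T|\le\tfrac12, \tag{20}$$
where $c_1,c_2$ are absolute constants chosen below.

After division by $a$, the second equation of (19) reads $18e^{-T}-12=O(1/\alpha)$, with the error measured in $C^1$ as a function of $T\in[0.36,0.45]$. The implicit function theorem gives a unique root, with
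$$T=\ln\tfrac32+O(1/\alpha),\qquad \dot T=O(1/\alpha+|\dot x|). \tag{21}$$
Since $T$ stays away from zero, the method of steps applies. The solution joins its history in $C^2$, because $x(0)=0$.

Write $\rho_T=\rho(t-T)$. Eliminating $\nu$ and $r$ from (19) gives
$$\dot\rho=(\rho+1)\Big(\frac{36\rho_T}{19\rho_T-1}-\rho-1\Big)+O(1/\alpha).$$
For large $\alpha$, the error constant is independent of $c_1$ and $c_2$. At $\rho_T=1$, the fraction has value $2$ and derivative $-1/9$. A sufficiently large $c_1$ thus makes $\dot\rho$ point inward when $|\rho-1|=c_1/\alpha$. A sufficiently large $c_2$ then makes the second bound in (20) strict.

It remains to bound $\dot x$. We have
$$w=\big(\dot a(\dot a+a),\;-\nu(\dot a+a)-r\dot a,\;r\nu\big)^T .$$
Under (20), $|\dot w|\le c|w|$ and $0\le\dot P_{ll}\le cP_{ll}$. Each component of (6) has the form
$$\dot x_l=\beta_l(b_l-x_l),\qquad \beta_l=(\alpha|w|+\delta)P_{ll}\ge\delta,\qquad b_l=w_l/\beta_l .$$
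Here $|\dot\beta_l|\le c_3\beta_l$ and $|\dot b_l|\le c_3/\alpha$ for an absolute constant $c_3$. Differentiating gives
$$\ddot x_l=(\dot\beta_l/\beta_l-\beta_l)\dot x_l+\beta_l\dot b_l .$$
For $\delta\ge2c_3$, it follows that $|\dot x_l|\le\max\{|w(0)|,\,2c_3/\alpha\}=O(1/\alpha)$.

By (21), $\dot T=O(1/\alpha)$. All bounds in (20) therefore persist for all time, and $a$ grows exponentially. For large $\alpha$, inequality (18) holds with $h=0.45$. ∎

## 7. Conclusion

The composite law of [8] attracts its estimate to a least-squares model, and two such models can sustain an exponential runaway that neither robot detects as a prediction error. For gravity-free robots with fully unknown constant inertias and constant delays, condition (8) decides exactly whether synchronization holds for every estimator tuning, initial condition and admissible force. This covers up to three joints under the composite law and any number under certainty equivalence. For nonlinear manipulators with constant delays, deleting $\xi$ restores global synchronization.

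Two questions remain open here. One is whether (8) suffices for $n\ge4$ when both $\alpha_i$ are finite and positive. The other is to find the corresponding threshold for configuration-dependent inertias.
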